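# Minimizing cost under risk and switching penalties: A logarithmic index guarantee and nearly matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiarmed bandit problem; Switching penalties; Dynamic coherent risk measures; Index policies; Approximation algorithms

**Abstract.** We study the discounted Markovian multiarmed bandit with nonnegative costs, arm-specific switching costs and a nested coherent risk measure. Let Δ be the ratio of the trivial upper and lower bounds on the optimal risk. It is at most the ratio of the largest to the smallest one-period cost. We define an index policy and prove that its risk is at most $1+\ln\Delta$ times the optimum, for any number of arms and any Markov coherent risk mappings. For mean-semideviation and average value-at-risk, at any fixed positive level of risk aversion, the policy runs in polynomial time and is close to the best possible. Every index policy loses a factor of order $\ln\Delta$ on some three-arm instance, and approximating the optimal risk within $(\ln\Delta)^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$. The guarantee extends to deterministic switching delays charged at the largest cost rate. For the same two risk measures, a different polynomial-time policy achieves a logarithmic factor under metric switching costs.

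## 1. Introduction

The Gittins index solves the classical multiarmed bandit (MAB) problem one arm at a time (Gittins, 1979). Its optimality is lost when changing arms is costly, and also when the expectation is replaced by a dynamic risk measure. Malekipirbazari (2025) combined these two features. He proposed the risk-averse switching index (RASI), found it nearly optimal on small random instances, and left its general analysis open.

This raises two questions. How much can an index policy lose in this model? Could another efficient method lose much less? We answer both for the worst-case ratio in problems with nonnegative costs. A suitable index loses only a logarithmic factor. For the usual risk measures, no index improves the order of this factor, and no polynomial-time policy improves its exponent unless RP = NP.

### 1.1. Motivating examples

*Supplier selection.* A manufacturer buys from one supplier at a time. The supplier's cost evolves while it is used, and each change requires a new qualification. If one-period costs vary by at most a factor of ten, our policy is within a factor $1+\ln 10<3.31$ of optimal. This holds for any qualification costs, discount factor and number of suppliers.

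*Shortfall from a target.* A reward problem becomes a cost problem when each reward is replaced by its shortfall from the largest reward. The optimal policies do not change. With shortfalls in $[0,1]$, unit switching costs and discount factor $\beta$, our factor is at most $1+\ln(1+1/(1-\beta))$. It bounds the ratio of shortfalls, not the ratio of rewards.

### 1.2. Related work

#### 1.2.1. MAB problem with switching penalties

Banks and Sundaram (1994) showed that no index is optimal under switching costs. Asawa and Teneketzis (1996) studied the policy that gives each state two indices, according to whether its arm is in play. Niño-Mora (2008) accelerated their computation. Guha et al. (2010) obtained a constant factor for a class of restless reward problems with switching costs.

The closest result to ours is due to Li and Liu (2022). They treat the cost-minimizing game of Dumitriu et al. (2003), which includes discounting as random termination. They prove a constant factor for the two-index policy under a common switching cost, and for another policy under metric switching costs. All of this work is risk-neutral. Theorems 1 and 2 show that constant factors do not survive risk aversion in the cost problem.

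#### 1.2.2. Risk-averse MAB problem

Malekipirbazari and Çavuş (2021, 2024) developed index heuristics in the framework of Ruszczyński (2010). By duality, this model is a robust bandit with adversarial transition laws. Robust Gittins indices were studied by Kim and Lim (2016), Caro and Das Gupta (2022), and Cohen and Treetanthiploet (2022). They are not optimal in general, because the worst law for one arm depends on the other arms.

Our index combines the robust Gittins index with the two-index construction of Asawa and Teneketzis. We know of no earlier multiplicative guarantee for the risk-averse cost problem, with or without switching costs.

### 1.3. Our contributions

All results assume nonnegative costs. Let $N$ be the total number of arm states.

1. **A performance guarantee.** Our index policy is within a factor $\min\{N,1+\ln\Delta\}$ of optimal for all Markov coherent risk mappings and all arm-specific switching costs (Theorem 3). Theorems 4 and 5 treat deterministic delays and metric switching costs.
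2. **A matching bound for index policies.** Under mean-semideviation or average value-at-risk, every index policy can lose a factor of order $\ln\Delta$ (Theorem 1).
3. **A nearly matching bound for efficient methods.** Under the same two measures, approximation within $\max\{N,\ln\Delta\}^{1-\varepsilon}$ is NP-hard (Theorem 2).

### 1.4. Outline of paper

Section 2 sets up the model, and Section 3 proves the lower bounds. Section 4 defines and analyzes the index. Section 5 concludes.

## 2. Problem formulation

### 2.1. Problem description

(i) There are $K$ arms with disjoint finite state spaces and initial states $x_0^1,\dots,x_0^K$.

(ii) Exactly one arm is played in each period $t=0,1,\dots$. It moves from its state $x$ according to a law $P(x,\cdot)$. The other arms do not move.

(iii) A move from $x$ to $y$ costs $c(x,y)\ge0$. The smallest and largest such costs are $\underline c$ and $\bar c$.

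(iv) Playing arm $i$ costs an additional $s^i\ge0$ unless it was played in the preceding period. The first play also incurs this cost. Put $s_{\min}=\min_i s^i$.

(v) The discount factor is $\beta\in(0,1)$, and $H=1/(1-\beta)$. A policy is a deterministic rule that chooses an arm given the history.

Malekipirbazari (2025) uses nonpositive costs. Adding a constant to them gives the present model and shifts the risk of every policy equally.

### 2.2. Preliminaries on dynamic coherent risk measures

Each state $x$ carries a coherent risk mapping on functions of the next state of its arm:

$$\rho_x(f)=\max_{q\in\mathcal A(x)}\sum_y q(y)f(y).$$

Here $\mathcal A(x)$ is a nonempty compact convex set of laws. We call the following two choices *standard*, with the parameter fixed and rational:

$$\mathbb E f+\kappa\,\mathbb E(f-\mathbb Ef)_+\quad(0<\kappa\le1),\qquad \min_z\{z+\alpha^{-1}\mathbb E(f-z)_+\}\quad(0<\alpha<1).$$

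Expectations are taken under $P=P(x,\cdot)$. These are mean-semideviation and average value-at-risk. Their sets $\mathcal A(x)$ consist, respectively, of the densities $1+\eta-\mathbb E\eta$ with $0\le\eta\le\kappa$, and of all probability densities bounded by $1/\alpha$ (Shapiro et al., 2009). With $\Lambda=1+\kappa$ or $\Lambda=1/\alpha$, both satisfy:

**(P1)** $P\in\mathcal A(x)$, and $q\le\Lambda P$ for every $q\in\mathcal A(x)$.

**(P2)** If $P(E)\le1/\Lambda$, some $q\in\mathcal A(x)$ satisfies $q\ge(1-P(E))\Lambda P$ on $E$.

For (P2), take $\eta=\kappa\mathbf 1_E$ in the first case and density $\Lambda$ on $E$ in the second.

### 2.3. The risk-averse problem with switching penalties

Let $Z_t$ be the cost in period $t$, including any switching cost. The risk $R^\pi$ of policy $\pi$ is the limit of the nested values $\rho(Z_0+\beta\rho(Z_1+\cdots))$, where each mapping belongs to the state being played.

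A *scenario* $\mathbb Q$ chooses, after each history, a law in $\mathcal A(x)$ for the state $x$ being played. Backward induction and boundedness of the costs give the usual representation (see Ruszczyński, 2010)

$$R^\pi=\sup_{\mathbb Q}\ \mathbb E_{\mathbb Q}\sum_{t\ge0}\beta^tZ_t. \tag{1}$$

Put $R^*=\inf_\pi R^\pi$. Clearly $\underline R\le R^*\le\bar R$, where

$$\underline R=\underline cH+s_{\min},\qquad \bar R=\bar cH+s_{\min}.$$

We assume $\underline R>0$ and define $\Delta=\bar R/\underline R$. In computational statements, all data are rational and written in binary.

## 3. Limits on approximation in risk-averse bandit models

Throughout this section the risk measure is standard. Both constructions use the same effect. The worst-case scenario can steer one arm towards a particular cost level. This does the most harm after other arms have revealed which level matters, so the order of play is critical.

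### 3.1. Two building blocks

A *terminal state of level $v$* is absorbing and costs $(1-\beta)v$ per play. Each arm has its own terminal states. Other transitions are free unless stated otherwise. Suppose all but $T'$ periods are spent in terminal states of level at least $v$, and $H\ge2T'$. Then the discounted cost of those plays is at least

$$\beta^{T'}v\ge v/2. \tag{2}$$

Fix a rational $\theta\in(0,1/\Lambda]$ with $\lambda=(1-\theta)\Lambda>1$. Given $m\ge2$, let $J$ be the least integer with $\lambda^J\ge m$. A *selector with $m$ exits* consists of a hub and $m$ ladders. The hub moves to the foot of a uniformly chosen ladder. Each play on a ladder advances with probability $\theta$ and otherwise returns to the hub. After $J$ consecutive advances on ladder $k$, the arm is at exit $k$.

The selector has $O(m\log m)$ states. Put $T=(J+1)\lceil\theta^{-J}\rceil$, so that $T=m^{O(1)}$.

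**Lemma 1.** *For each target $k$, there are admissible laws under which the selector reaches exit $k$ within $T$ plays with probability at least $1/4$.*

**Proof.** Use (P2) to favor advances on ladder $k$, and use $P$ elsewhere. An attempt from the hub takes at most $J+1$ plays. It reaches exit $k$ with probability at least $(\lambda\theta)^J/m\ge\theta^J$, and some other exit with probability at most $\theta^J$. Exit $k$ is therefore reached within $\lceil\theta^{-J}\rceil$ attempts with probability at least $(1-e^{-1})/2>1/4$. □

We call this choice of laws *steering to $k$*. In the scenarios constructed below, states outside selectors have fixed laws, and a selector's target is set before its arm is first played. We may thus draw in advance, independently, the successor of each state outside the selectors and one selector run for each possible target.

### 3.2. A logarithmic loss for every index policy

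An *index policy* assigns each arm a number. This number may depend on the arm's own data and state, on whether it is in play, and on $\beta$ and the risk measure. The policy plays the arm with the smallest number, breaking ties by arm number. The next result makes the nonexistence theorem of Malekipirbazari (2025, Theorem 2) quantitative.

**Theorem 1.** *Fix a standard risk measure. For all sufficiently large $H$ and every index policy $\pi$, there is an instance with three arms, costs in $[0,1]$ and unit switching costs such that*

$$R^\pi\ge\frac{\ln H}{1152\,\Lambda^2}\,R^*.$$

*In this instance $\Delta\le1+H$.*

**Proof.** Let $m=\lceil(\ln H)/4\rceil$, $I_1=\{1,\dots,m\}$ and $I_2=\{m+1,\dots,2m\}$. Put $v_k=4^k$ for $k\in I_1$ and $v_k=m4^k$ for $k\in I_2$. For large $H$ we have $v_{2m}\le H$ and $2(T+3)\le H$.

The first play of arm $a\in\{1,2\}$ leads

- to level $v_k$ with probability $2^{-k-1}$, for each $k\in I_a$;
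- to the hub of a selector with exits labeled by $I_{3-a}$, with probability $1/2$;
- to level $0$ otherwise.

Exit $k$ leads to level $v_k$ with probability $2^{-k}$, and otherwise to level $0$. Instance $a$ consists of arms 1 and 2 and a third arm with a single terminal state of level $v_{am}$.

The initial indices of arms 1 and 2 are the same in both instances. Suppose arm $a$ ranks first among these two, and consider instance $a$. Then $\pi$ never plays arm $3-a$ before it has played arm $a$.

If arm $a$ moves directly to level $v_k$, steer the other selector to $k$. Use $P$ elsewhere. Lemma 1 and (2) give

$$R^\pi\ge\sum_{k\in I_a}2^{-k-1}\cdot\frac12\cdot\frac14\cdot2^{-k}\cdot\frac{v_k}2=\frac{m^a}{32}.$$

Now consider the policy that runs arm $3-a$ to a terminal state, then does the same with arm $a$, and finally stays at the lowest available level. It pays at most 3 for switching. If a selector never exits, no further cost arises.

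By (P1), under any scenario and after any past, a fresh arm $a$ ends at level at least $v_j$ with probability at most $2\Lambda2^{-j}$. Suppose the lower of the other two levels is $v_k$. The expected final level is then at most

$$\sum_{j\le k}2\Lambda2^{-j}v_j\le4\Lambda2^{-k}v_k.$$

Paths on which arm $3-a$ uses its selector therefore contribute at most $4\Lambda^2m^{a-1}$. Its direct moves contribute at most

$$\Lambda2^{-m-1}\cdot4\Lambda2^m=2\Lambda^2\quad(a=1),\qquad \sum_{k\le m}\Lambda2^{-k-1}\cdot4\Lambda2^k=2\Lambda^2m\quad(a=2).$$

The first bound uses the third arm, which caps the level at $v_m$. Thus $R^*\le3+6\Lambda^2m^{a-1}\le9\Lambda^2m^{a-1}$, and $R^\pi/R^*\ge m/(288\Lambda^2)$. □

### 3.3. A nearly logarithmic loss for every efficient method

A *polynomial-time policy* computes its next arm in time polynomial in the lengths of the instance and the history.

**Theorem 2.** *Fix a standard risk measure and $\varepsilon\in(0,1)$. Consider instances with unit switching costs, and put $F=\max\{N,\ln\Delta\}^{1-\varepsilon}$.*

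*(a) It is NP-hard to compute a number in $[R^*,FR^*]$.*

*(b) Unless RP = NP, no polynomial-time policy has risk at most $FR^*$ on all these instances.*

We use the following theorem of Zuckerman (2007), which derandomizes Håstad (1999). For each $\eta>0$, it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\eta}$ from those with independence number at most $n^\eta$.

Fix $r\ge3$ with $(r+1)(1-\varepsilon)\le r-2$. Take $\eta=1/(2r)$ and $p=\lceil n^{1-\eta}\rceil$. By the Erdős–Szekeres bound, a graph with no $r$-clique and independence number at most $n^\eta$ has fewer than $(n^\eta+1)^{r-1}$ vertices. For large $n$ this is less than $p$. It is therefore NP-hard to distinguish:

- **Yes:** some set of $p$ vertices is independent.
- **No:** every set of $p$ vertices contains an $r$-clique.

Chekuri and Khanna (2004) use cliques and Ramsey's theorem in a similar way. We may assume that $n$ is large and that the graph has an $r$-clique $e_0$.

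**Construction.** Let $d$ be the least power of two with $d\ge n^{r+2}$. Put $\delta=d^{-r}$ and $Q=d^{r-1}$. A *pattern* is a pair $(e,f)$, where $e$ is an $r$-clique and $f:e\to\{1,\dots,d\}$. It *accepts* a pair $(i,\xi)$ if $i\notin e$ or $f(i)=\xi$. Number the patterns $1,\dots,m$, where $m\le n^rd^r$, and put

$$v_k=Q\,\delta^{-n-(n+1)k}.$$

Each vertex $i$ has a *vertex arm*. Its first play leads to each signal state $(i,\xi)$, $1\le\xi\le d$, with probability $\delta/(\Lambda d)$. From $(i,\xi)$ it moves to level $v_k$ with probability $\delta^k/\Lambda$, for every pattern $k$ that accepts $(i,\xi)$.

There is also one *selector arm*. Its first play costs $\delta^{-p}$ and leads to the hub of a selector with $m$ exits. Exit $k$ leads to level $v_k$ with probability $\delta^k/\Lambda$.

All remaining probability goes to level $0$. Set $H=2(2n+T+2)$. The instance can be built in polynomial time. Both $N$ and $\ln\Delta$ are $O(nm\log n)$, and hence at most $d^{r+1}$. Thus $F\le d^{r-2}$.

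**Lemma 2.** *In the Yes case, $R^*\le2n+5+2^r$.*

**Proof.** Let $I$ be an independent set of size $p$. Play each arm of $I$ once. Next run the selector arm to a terminal state, and then run each vertex arm in turn to a terminal state. Finally stay at the lowest level. If any arm reaches level $0$ earlier, stay there instead.

Fix a scenario. Switching costs total at most $2n+2$. By (P1), the selector arm is entered with probability at most $\delta^p$, so its first play contributes at most 1.

Condition on a history that reaches exit $k=(e,f)$. The final level is at most $v_k$. For $j\le k$, the following bounds on the probability of ending at level at least $v_j$ hold after any past:

- $\delta^k$ for the selector arm;
- $\delta^j/(1-\delta)$ for a vertex arm in $I$;
- $\delta^{j+1}/(1-\delta)$ for a vertex arm outside $I$.

When $j=k$ and $i\in e\setminus I$, the last bound improves by the factor $1/d+\delta\le2/d$. Indeed, the arm must either emit signal $f(i)$ or end strictly above $v_k$. There are at least $r-1$ such vertices, since $I$ is independent.

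Multiply these bounds, include the factor $\delta^p$, and sum over $j$ with weights $v_j$. The expected final level is at most

$$(1-\delta)^{-n}\,Q\,\max_k\Big[\sum_{j<k}\delta^{k-j}+(2/d)^{r-1}\Big]\le2(1+2^{r-1}).$$

Adding the three contributions proves the lemma. □

Given a policy $\pi$ and $\xi\in\{1,\dots,d\}^n$, simulate $\pi$, answering the first play of vertex arm $i$ with the signal $(i,\xi_i)$. Call $\xi$ *good* if the first $p$ plays use distinct vertex arms whose vertices contain no $r$-clique.

**Lemma 3.** *If a fraction $\phi$ of the vectors $\xi$ are not good, then $R^\pi\ge\phi Q/16$.*

**Proof.** At nonterminal states of vertex arms and at selector exits, apply (P2) to the event of avoiding level $0$. This event has nominal probability at most $2\delta$, and a path contains at most $2n+1$ such steps. The factors $1-P(E)$ along a path thus have product at least $1/2$.

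A vector that is not good falls into exactly one of three cases, according to what follows the initial run of first plays.

*Case 1: after $t<p$ first plays, $\pi$ enters the selector arm.* This history has probability at least $(\delta/d)^t/2$. The next play has discounted cost at least $\delta^{-p}/2$. The history is shared by $d^{n-t}$ vectors, so each can be credited at least $\delta^{-1}d^{-n}/4\ge Qd^{-n}/4$.

*Case 2: after $t<p$ first plays, $\pi$ plays a vertex arm again.* Put $k(\xi)=(e_0,\xi|_{e_0})$. If this second play reveals level $v_k$, the scenario will steer the selector to $k$.

*Case 3: the first $p$ plays use distinct vertex arms whose vertices contain an $r$-clique.* Let $e$ be the first such clique in a fixed order, and put $k(\xi)=(e,\xi|_e)$. The scenario will steer to this pattern.

In Cases 2 and 3, the target depends only on observations made before the selector arm is entered. On other histories, choose it arbitrarily.

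For $\xi$ in Case 2 or 3, write $k=k(\xi)$. This pattern accepts every $(i,\xi_i)$. Consider the following event for the outcomes drawn in advance:

- every vertex arm $i$ emits $\xi_i$ and then moves to level $v_k$;
- the selector run with target $k$ reaches exit $k$ within $T$ plays;
- exit $k$ leads to level $v_k$.

Its probability is at least $\frac18(\delta/d)^n\delta^{(n+1)k}$. On this event the target is indeed $k$, and (2) gives a cost of at least $v_k/2$ from terminal states. The contribution is at least $Qd^{-n}/16$.

These events are disjoint for different $\xi$. The distinct histories in Case 1 are also disjoint, and there we counted only the first play of the selector arm. Summing and using (1) proves the lemma. □

**Proof of Theorem 2.** In the Yes case, Lemma 2 gives

$$FR^*\le d^{r-2}(2n+5+2^r)\le Q/32.$$

In the No case, no vector is good for any policy, so $R^*\ge Q/16$. This proves (a).

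Suppose a policy as in (b) exists. In the Yes case, Lemma 3 shows that at least half of the vectors are good. Draw $\xi$ uniformly, simulate at most $p$ plays, and accept if $\xi$ is good. This is a polynomial-time test with one-sided error for an NP-hard problem. □

Neither theorem depends on the switching costs being positive. Set them to zero and add $1/H$ to every transition cost. Then $\Delta$ is unchanged, and all the bounds on risks remain valid. The risk-neutral version of that problem is solved exactly by the Gittins index, so the loss is caused by risk aversion.

## 4. An index with a logarithmic guarantee

The risk mappings are now arbitrary unless stated otherwise.

### 4.1. The coherent switching index

For a charge $u\ge0$, let $W_u$ and $D_u$ solve the single-arm equations

$$D_u(x)=(1-\beta)u-\rho_x\big(c(x,\cdot)-\beta W_u\big),\qquad W_u(x)=\max\{0,D_u(x)\}. \tag{3}$$

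The map defining $W_u$ is a monotone contraction, so the solution is unique. Here $W_u(x)$ is the saving that the arm offers over retiring at a lump cost $u$.

Monotonicity and translation invariance give, for $u<u'$,

$$(1-\beta)(u'-u)\le D_{u'}(x)-D_u(x)\le u'-u.$$

They also give $D_0(x)\le0$ and $D_u(x)\ge u-\bar cH$. Each arm is therefore indexable, and the following roots exist and are unique.

**Definition 1.** For a state $x$ of arm $i$, the in-play index $\gamma(x,1)$ is the root in $u$ of $D_u(x)=0$. The out-of-play index $\gamma(x,0)$ is the root of $D_u(x)=s^i$. The *coherent switching index (CSI) policy* uses $\gamma(\cdot,1)$ for the arm just played and $\gamma(\cdot,0)$ for the others. It plays an arm of smallest index, with ties broken arbitrarily.

The bounds above imply

$$0\le\gamma(x,1)\le\bar cH,\qquad \gamma(x,1)\le\gamma(x,0)\le\bar cH+s^i. \tag{4}$$

RASI divides the risk of the accumulated cost by the risk of the negated duration, and maximizes over stopping times. These two risks can come from different scenarios. Equation (3) evaluates cost and duration under the same scenario. The difference matters.

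**Example 1.** Use average value-at-risk with $\alpha=1/2$. Arm 1 starts at $x$. With equal probabilities it stays there at cost $\beta$, or moves at cost 0 to an absorbing state that costs 1 per play. Let $s^1=1/H$. Arm 2 always costs $1/H$, and $s^2=1$. Thus $R^*\le2$.

In the convention of Malekipirbazari (2025), the rewards are $1-c$. Stop arm 1 when it leaves $x$. Its discounted reward is 1 on every path, and its smallest expected discounted duration is 1. Both RASI values at $x$ are therefore at least $1-1/H$, while the out-of-play value of arm 2 is $1-2/H$.

The RASI policy prefers larger values, so it keeps playing arm 1 at $x$. The scenario that remains at $x$ gives it risk at least $H-1$. In particular, the one-armed optimality statement in Theorem 5 of that paper fails for this risk measure.

### 4.2. Analyzing the CSI policy

Fix $u>0$ and let $B_u=\{x:\gamma(x,0)>u\}$. For states of arm $i$,

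$$W_u(x)\le s^i\quad\text{on }B_u. \tag{5}$$

Let $h_u$ be the unique solution of

$$h_u=1\ \text{ on }B_u,\qquad h_u(x)=\beta\rho_x(h_u)\ \text{ off }B_u. \tag{6}$$

It takes values in $[0,1]$ and is the largest expected discount factor at the time the arm reaches $B_u$. Put

$$g(u)=\prod_{i=1}^K h_u(x_0^i).$$

**Theorem 3.** *For nonnegative costs, any coherent mappings $\rho_x$ and any switching costs $s^i\ge0$,*

$$\sup_{0<u\le\bar R}u\,g(u)\ \le\ R^*\ \le\ R^{\mathrm{CSI}}\ \le\ \int_0^{\bar R}g(u)\,du. \tag{7}$$

*Consequently,*

$$R^{\mathrm{CSI}}\le\Big(1+\ln\frac{\bar R}{R^*}\Big)R^*\le(1+\ln\Delta)R^*\qquad\text{and}\qquad R^{\mathrm{CSI}}\le NR^*.$$

The upper bound in (7) adapts Weber's (1992) prevailing charges and has the product form found by Whittle (1980). The lower bound is the main step. It uses a different scenario for each $u$, and it pays for an arm's remaining savings out of that arm's first switching cost.

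**Lemma 4.** *Play one arm from $x$ until the first time $\tau\ge1$ at which $W_u(x_\tau)=0$. Under every scenario,*

$$\mathbb E\sum_{t<\tau}\beta^tc(x_t,x_{t+1})\le u(1-\mathbb E\beta^\tau)-D_u(x).$$

*Equality holds if every law attains the maximum defining $\rho$ in (3).*

**Proof.** Write $\mathbb E_t$ for expectation given the history at time $t$. By (3),

$$\mathbb E_t\,c(x_t,x_{t+1})\le(1-\beta)u-D_u(x_t)+\beta\,\mathbb E_tW_u(x_{t+1}).$$

On $\{t<\tau\}$ we have $W_u(x_{t+1})=D_u(x_{t+1})\mathbf 1_{\{t+1<\tau\}}$. Multiply by $\beta^t\mathbf 1_{\{t<\tau\}}$, take expectations and sum. □

Call an arm *marked* at time $t$ if it has been in $B_u$ at or before $t$. Put $h_t^i=1$ if arm $i$ is marked, and $h_t^i=h_u(x_t^i)$ otherwise. By (6), for every policy, scenario and set $S$ of arms,

$$\beta^t\prod_{i\in S}h_t^i\quad\text{is a nonnegative supermartingale.} \tag{8}$$

**Proposition 1.** $R^{\mathrm{CSI}}\le\int_0^{\bar R}g(u)\,du$.

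**Proof.** Fix a scenario. Let $m_t$ be the smallest index at time $t$, and let $M_t=\max_{l\le t}m_l$. By (4), $0\le M_t\le\bar R$.

Divide time into successive blocks. A block that begins at $t$ on arm $i$ has charge $u=m_t$. It ends at the first later time at which $W_u$ vanishes at the state of arm $i$. At the intermediate times $l$,

$$\gamma(x_l^i,1)<u\le\gamma(x_l^j,0)\qquad(j\ne i),$$

so the policy stays with arm $i$.

The switching cost paid at $t$ is exactly $D_u(x_t^i)$, whether or not arm $i$ was already in play. By Lemma 4, the expected cost of the block is at most that of paying $(1-\beta)u$ in each of its periods. The expected total cost is therefore at most

$$(1-\beta)\,\mathbb E\sum_t\beta^tM_t=\int_0^{\bar R}\mathbb E\beta^{T_u}\,du,\qquad T_u=\inf\{t:m_t>u\}.$$

At time $T_u$ every arm lies in $B_u$, by (4). Optional stopping in (8) gives $\mathbb E\beta^{T_u}\le g(u)$. Now apply (1). □

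**Proposition 2.** *For every policy $\pi$ and every $u>0$, we have $R^\pi\ge u\,g(u)$.*

**Proof.** Let $O_t$ be the set of arms played before time $t$. Put $a_t^i=W_u(x_t^i)$ if arm $i$ is marked, and $a_t^i=s^i$ otherwise. Define

$$G_t=\prod_{i=1}^Kh_t^i\in[0,1],\qquad L_t=G_t\Big(u-\sum_{i\in O_t}a_t^i\Big).$$

The process $L_t$ is bounded, and $L_0=u\,g(u)$. We construct a scenario under which

$$L_t\le\mathbb E_t[Z_t+\beta L_{t+1}]. \tag{9}$$

Iterating (9) and using (1) then proves the claim.

Suppose arm $j$ is played at state $x$. Put

$$b=\sum_{i\in O_t\setminus\{j\}}a_t^i\ge0,\qquad \tilde L=G_t(u-b-a_t^j).$$

If $j\in O_t$, then $L_t=\tilde L$. Otherwise the policy pays $s^j$. In that case arm $j$ is still in its initial state, so $a_t^j\le s^j$ by (5). In both cases,

$$L_t\le\tilde L+\text{the switching cost paid at }t. \tag{10}$$

It remains to find $q\in\mathcal A(x)$ with $\mathbb E_q[c+\beta L_{t+1}]\ge\tilde L$.

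*Arm $j$ is unmarked.* Choose $q$ with $\beta\,\mathbb E_qh_u=h_u(x)$. Then $\beta\,\mathbb E_qG_{t+1}=G_t$. By (5), $a_{t+1}^j\le s^j=a_t^j$, whether or not the arm becomes marked. Hence $\beta\,\mathbb E_qL_{t+1}\ge\tilde L$, and $c\ge0$ finishes this case.

*Arm $j$ is marked.* Now $G_{t+1}=G_t$. Choose $q$ attaining $\rho_x(c-\beta W_u)$. By (3),

$$\mathbb E_q[c-\beta W_u]\ge(1-\beta)u-W_u(x).$$

Since $c\ge0$ and $G_t\le1$,

$$\mathbb E_q[c+\beta L_{t+1}]\ge G_t\,\mathbb E_q[c+\beta(u-b-W_u)]\ge G_t\big(u-\beta b-W_u(x)\big)\ge\tilde L.$$

This proves (9). □

**Proof of Theorem 3.** Propositions 1 and 2 give (7). Therefore $g(u)\le\min\{1,R^*/u\}$, and integration over $[0,\bar R]$ gives the logarithmic bound.

The function $g$ changes only at the $N$ out-of-play indices and vanishes beyond the largest. The integral thus splits into at most $N$ intervals on which $g$ is constant. Each contributes at most $\sup_{u\le\bar R}ug(u)\le R^*$. □

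### 4.3. Switching delays

Suppose that entering arm $i$ also takes a fixed number $\ell^i$ of idle periods, each costing $\bar c$. In the reward convention, $\bar c$ is the shortfall of a period with the lowest reward. Entry then discounts the future by $\beta_i=\beta^{\ell^i}$ and costs $\sigma_i=s^i+(1-\beta_i)\bar cH$. Put

$$s^i(u)=\frac{\sigma_i-(1-\beta_i)u}{\beta_i},$$

and redefine $\gamma(x,0)$ as the root of $D_u(x)=s^i(u)$.

**Theorem 4.** *With these delays and indices, all conclusions of Theorem 3 hold.*

**Proof.** The function $s^i(u)$ is nonincreasing, is nonnegative for $u\le\bar R$, and equals $s^i$ at $u=\bar cH+s^i$. The root is therefore unique and (4) holds. For $u\le\bar R$, so does (5) with $s^i(u)$ in place of $s^i$.

In Proposition 1, keep $m_t$ constant during a delay. By Lemma 4, a block that begins with an entry costs at most

$$\sigma_i+\beta_i\big[u(1-\mathbb E\beta^\tau)-s^i(u)\big]=u(1-\beta_i\mathbb E\beta^\tau).$$

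This is again $(1-\beta)u$ per period, including the idle periods. Idle periods preserve (8), so the rest of that proof applies.

In Proposition 2, take $u\le\bar R$ and put $a_t^i=s^i(u)$ for unmarked arms. At an entry, (10) must be replaced by $L_t\le\sigma_j+\beta_j\tilde L$. For a first entry,

$$\sigma_j+\beta_j\tilde L\ge G_t\big[\sigma_j+\beta_j(u-b-s^j(u))\big]=G_t(u-\beta_jb)\ge L_t.$$

For a later entry, $\tilde L=L_t\le u$ and $(1-\beta_j)u\le\sigma_j$. The play that follows is handled as before. □

### 4.4. Computation of the indices

**Proposition 3.** *For a standard risk measure and rational $u$, the functions $W_u$ and $h_u$ can be computed exactly in polynomial time. The same holds for the indices in Definition 1.*

**Proof.** Write $\Phi W(x)=(1-\beta)u-\rho_x(c-\beta W)$. For a set $S$ of states, let $W^S$ solve $W=\Phi W$ on $S$ and $W=0$ off $S$. By monotonicity and contraction, $W^S$ is the largest function that vanishes off $S$ and satisfies $W\le\Phi W$ on $S$. Both standard measures have linear programming descriptions of their epigraphs, so one linear program finds $W^S$.

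Start with $S=\emptyset$. While some $x\notin S$ has $\Phi W^S(x)>0$, add it to $S$. The old solution is feasible for the new program, so $W^S$ increases and remains nonnegative. After at most $N$ additions it solves (3).

At $u=\gamma(x,a)$, choose for every state a vertex of its set $\mathcal A$ that attains the maximum in (3). The equality case of Lemma 4 gives

$$\gamma(x,a)=\frac{(1-a)s^i+\mathbb E\sum_{t<\tau}\beta^tc(x_t,x_{t+1})}{1-\mathbb E\beta^\tau}.$$

The vertices have polynomial bit length, and both expectations solve linear systems. The index is thus a rational of polynomial bit length. Bisection on $D_u(x)$, followed by continued-fraction rounding, recovers it exactly.

Once $B_u$ is known, $h_u$ is the least function with $h=1$ on $B_u$ and $h(x)\ge\beta\rho_x(h)$ elsewhere. This is another linear program. □

### 4.5. Switching costs that depend on both arms

Now let a switch from $i$ to $j$ cost $s(i,j)$, and let starting with arm $j$ cost $s(0,j)$. Assume that $s$ is a metric on $\{0,\dots,K\}$ and that there are no delays. Define $\underline R$, $\bar R$ and $\Delta$ using $s_{\min}=\min_js(0,j)$.

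We use tours of doubling length, as in Blum et al. (1994) and Li and Liu (2022). We also use the result of Garg (2005): in polynomial time, one can find a tree containing a root and a prescribed number of points, with length at most twice the minimum.

**Theorem 5.** *For a standard risk measure and metric switching costs, there is a polynomial-time policy with risk at most $(25+20\log_2\Delta)R^*$.*

**Proof.** Redefine $B_u=\{x:W_u(x)=0\}$, and define $h_u$, marking and $h_t^i$ accordingly. Let $g(u)$ be the least value of $\prod_{i\in S}h_0^i$ over sets $S$ visited by a path from 0 of length at most $u$.

*Lower bound.* We claim that $R^*\ge ug(u)$. Assume $g(u)>0$ and fix a policy. Let $z_t$ be its undiscounted switching cost before time $t$. While $z_t\le u$, put

$$G_t=g(u)\prod_{i\in O_t}\frac{h_t^i}{h_0^i}\le1,\qquad L_t=G_t\Big(u-z_t-\sum_{i\text{ marked}}W_u(x_t^i)\Big).$$

A switch that keeps the total at most $u$ lowers $L_t$ by at most its cost. The two cases in Proposition 2 apply to the ensuing play, with $a^i_t=0$ for unmarked arms and the switching total included in $b$. A switch that takes the total above $u$ costs at least $L_t$ by itself. Iterating up to that switch proves the claim.

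*Finding a tour.* For $u\le\bar R$, let $\hat h^i=\max\{h_0^i,1/\Delta\}$. Replace arm $i$ by $w_i=\lfloor K\log_2(1/\hat h^i)\rfloor$ coincident points. Run Garg's algorithm with root 0 for every number of points. Keep the tree with the most points among those of length at most $2u$.

Let $S$ be its set of arms, and let $S^*$ attain $g(u)$. Then $\sum_Sw_i\ge\sum_{S^*}w_i$, so

$$\prod_{i\in S}h_0^i\le2\prod_{i\in S^*}\hat h^i\le2\max\{g(u),1/\Delta\}\le2R^*/u. \tag{11}$$

The set $S$ lies on a closed tour through 0 of length at most $4u$.

*The policy.* For $k=0,\dots,\lfloor\log_2\Delta\rfloor$, put $u_k=2^k\underline R$ and follow the corresponding tour. Play each of its arms while $W_{u_k}>0$, skipping those that need no play. In one final phase, go to the arm nearest 0 and stay there.

Charge each whole tour at the start of its phase. By the triangle inequality, this covers all switching costs. By Lemma 4, phase $k$ then costs at most $5u_k$, discounted to its start. The same bound holds for the final phase, since its $u_k$ exceeds $\bar R$.

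By (8) and (11), the expected discount factor at the start of phase $k\ge1$ is at most $2R^*/u_{k-1}$. Each such phase contributes at most $20R^*$, and phase 0 contributes at most $5R^*$. □

## 5. Conclusions

With nonnegative costs, two indices per state suffice to come within a factor $1+\ln\Delta$ of the optimal risk, for any Markov coherent risk mappings and arm-specific switching costs. Under mean-semideviation and average value-at-risk, this is optimal among index policies up to a constant factor. Among polynomial-time policies its exponent is optimal unless RP = NP.

The instances in Theorem 2 have $\Delta$ exponential in a power of their size. It remains open whether a method other than an index can do better when $\Delta$ is polynomially bounded. The best constant multiplying $\ln\Delta$ is also open. Finally, our proofs use the fact that only one arm moves in each period, so multiple plays and restless arms will need different arguments.
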